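# How Much Smoothness Survives a ReLU? Moduli of Smoothness, Expanders and Over-Smoothing on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask for which orders $r$ the ReLU activation preserves the smoothness of graph signals, with a constant independent of the graph. We give a complete classification for families of graphs of bounded degree. On expanders, every order is preserved. On any other family, the preserved orders form an interval that contains $(0,1]$ and is contained in $(0,3/2)$, and every such interval occurs. The main step is a lower bound that needs no geometric assumption: on any bounded-degree graph with spectral gap $\lambda$, one ReLU can move a fraction of order $\sqrt{\lambda/\mu}$ of the energy of a low-frequency signal above the frequency $\mu$. It follows that, for $r>3/2$, the smallest amplification of order-$r$ smoothness on graphs with gap $\lambda$ has exact order $\lambda^{3/4-r/2}$, and cycles attain it. As an application, a graph convolutional layer is uniformly bounded for the second modulus of smoothness if and only if its filter over-smooths at a uniform exponential rate.

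## 1. Introduction

A layer of a Graph Convolutional Network (GCN) applies a linear filter and then a pointwise activation, usually the ReLU $\sigma(y)=\max\{y,0\}$. The effect of the filter on smoothness can be read from the spectrum of the graph Laplacian $L$. The activation mixes frequencies, and its effect is harder to describe.

The theory of over-smoothing handles the activation through two contraction properties. Oono and Suzuki [1] showed that ReLU does not increase the distance to the lowest eigenspace, and Wang et al. [2] later described the geometry behind this fact. Cai and Wang [3] used the fact that ReLU does not increase the Dirichlet energy. These results concern smoothness of orders $0$ and $1$. In the other direction, Gama, Bruna and Ribeiro [4] pointed out that activations spread energy across the spectrum.

Approximation theory provides measures of smoothness of every order. Huang et al. [5] defined moduli of smoothness $\omega_r$ on graphs. Yang, Li, Li, Feng and Zhou [6] proved their equivalence with $K$-functionals $K_r$ and derived lower bounds for approximation by GCNs. Those bounds hold for every $r$, but the activation enters their proof only through the contraction of order $0$. This leads to our question: *on which graphs, and for which $r$, does $K_r(\sigma f,t)\le C\,K_r(f,t)$ hold?*

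On $\mathbb R^n$ the answer is classical. By the work of Bourdaud and Meyer [7] and Oswald [8], the positive part is bounded on $H^r(\mathbb R^n)$ exactly when $r<3/2$. Musina and Nazarov [9] showed that the absolute value strictly increases the seminorm of sign-changing functions for $1<r<3/2$, and Li [10] gave an elementary treatment of bounded domains. The Euclidean obstruction is a jump of the gradient across a hypersurface. A general graph has no hypersurfaces, and its low-frequency signals need not be locally linear, so it is not clear that $3/2$ should play any role there. To our knowledge, this has not been studied.

Our main contributions are the following.

- **A universal lower bound.** On every bounded-degree graph with spectral gap $\lambda$, ReLU can amplify $K_r$ by a factor $c\lambda^{3/4-r/2}$ when $r>3/2$, and by an almost logarithmic factor when $r=3/2$ (Theorems 1 and 2).
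- **Optimality.** Abelian Cayley graphs attain these bounds, up to a constant for $r>3/2$ and up to an iterated logarithm for $r=3/2$ (Theorem 3).
- **Classification.** We determine all sets that occur as the set of preserved orders of a bounded-degree family. The possible critical exponents are exactly $[1,3/2]\cup\{\infty\}$ (Theorem 4).
- **Over-smoothing.** Slow over-smoothing forces a single GCN layer to amplify $\omega_2$, and we find the best exponents in this trade-off (Theorem 5).

Section 2 fixes the notation. Section 3 proves the lower bounds, and Section 4 proves their optimality and the classification. Section 5 treats GCN layers, and Section 6 discusses what remains open.

## 2. Notations and Preliminaries

### 2.1. Graph signals

Let $\mathfrak G_\Delta$ be the class of finite connected undirected graphs with $N\ge2$ vertices, whose nonzero edge weights $A_{xy}$ are at least $1$ and whose weighted degrees are at most $\Delta$. It contains all connected unweighted graphs of maximum degree at most $\Delta$. The Laplacian $L=D-A$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le2\Delta$. We write
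$$\lambda=\lambda_2,\qquad \ell=3+\lambda^{-1/2}.$$
A family of graphs in $\mathfrak G_\Delta$ is an *expander family* if $\inf\lambda>0$.

Signals are real, $\|\cdot\|$ is the Euclidean norm, and $\hat f(j)$ are the graph Fourier coefficients. Scalar functions act on signals pointwise. Let $Q_\mu$ be the spectral projection onto the eigenvalues greater than $\mu$, and set
$$[f]_r=\|L^{r/2}f\|,\qquad \mathcal E(f)=[f]_1^2=\sum_{\{x,y\}}A_{xy}(f(x)-f(y))^2,\qquad \mathcal E_\mu(f)=\mathcal E(Q_\mu f).$$
For $r\le0$ we use $[f]_r$ only when $f$ has mean zero. The spectral theorem gives
$$\mathcal E_\mu(f)\ge\mathcal E(f)-\mu\|f\|^2,\qquad [f]_r^2\ge\mu^{r-1}\mathcal E_\mu(f)\quad(r\ge1).\tag{1}$$

Unless stated otherwise, the positive constants $c,C$, and those implicit in $\asymp$, depend only on $\Delta$ and $r$.

### 2.2. Moduli of smoothness, $K$-functionals and the ReLU constant

As in [5, 6], let
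$$\omega_r(f,t)=\sup_{|s|\le t}\|(e^{is\sqrt L}-I)^rf\|,\qquad K_r(f,t)=\min_g\big\{\|f-g\|+(t/2)^r[g]_r\big\}.$$
The modulus is defined for integers $r\ge1$, and the $K$-functional for all $r>0$. Since $f$ is real, the minimum may be taken over real $g$. Our object of study is
$$R_r=R_r(\mathcal G)=\sup_{f\text{ nonconstant}}\frac{[\sigma f]_r}{[f]_r}.$$
The *stable range* of a family of graphs is the set of $r>0$ for which $R_r$ is bounded on the family.

The next lemma collects standard facts. Part (i) is an instance of nonlinear interpolation [11].

**Lemma 1.**

*(i) For $0<s<r$, we have $1\le R_s\le R_r^{s/r}$.*

*(ii) For $r\le1$, $R_r=1$. For $r\ge1$, $R_r\le(\lambda_N/\lambda)^{(r-1)/2}$.*

*(iii) The best constant in $K_r(\sigma f,t)\le C K_r(f,t)$, over all $f$ and $t>0$, is $R_r$. For integer $r$, the best constant in $\omega_r(\sigma f,t)\le C\omega_r(f,t)$ lies between $R_r$ and $C_rR_r$, where $C_r$ depends only on $r$.*

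*Proof.* (i) Positive signals give $R_s\ge1$. Let
$$k(f,\tau)=\min_g\{\|f-g\|^2+\tau[g]_r^2\}=\sum_j\frac{\tau\lambda_j^r}{1+\tau\lambda_j^r}|\hat f(j)|^2 .$$
Since $\sigma$ is $1$-Lipschitz, $k(\sigma f,\tau)\le k(f,R_r^2\tau)$. Integrating against $\tau^{-1-s/r}d\tau$ gives $[\sigma f]_s^2\le R_r^{2s/r}[f]_s^2$.

(ii) We have $\mathcal E(\sigma f)\le\mathcal E(f)$ edge by edge, so $R_1=1$. For $r<1$ use (i). For $r>1$ use $\lambda^{r-1}\mathcal E(g)\le[g]_r^2\le\lambda_N^{r-1}\mathcal E(g)$.

(iii) Using $\sigma g$ as a competitor gives $K_r(\sigma f,t)\le R_rK_r(f,t)$. The constant is best possible because $K_r(f,t)=(t/2)^r[f]_r$ when $t\le2\lambda_N^{-1/2}$.

Next, $\omega_r\le2^rK_r$ by [6, Theorem 1]. Conversely, averaging over $s\in[0,t]$ and then taking $g=f-Q_{t^{-2}}f$ gives
$$\omega_r(f,t)^2\ge c_r\sum_j\min\{1,t^2\lambda_j\}^r|\hat f(j)|^2\ge\tfrac12c_rK_r(f,t)^2 .$$
This proves the upper bound for the modulus. The lower bound follows from $t^{-r}\omega_r(f,t)\to[f]_r$ as $t\to0$. ∎

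In particular, every stable range is an interval containing $(0,1]$.

## 3. A lower bound on every graph

In this section, we show that ReLU creates high frequencies on every graph with a small spectral gap. The proof separates the edges on which a signal changes slowly from those on which it jumps. Three lemmas prepare for it.

The first lemma deals with jumps. An edge is a *crossing edge* of $v$ if exactly one of its endpoints lies in $U=\{v>0\}$. Let $X(v)$ be the contribution of the crossing edges to $\mathcal E(v)$.

**Lemma 2.** *Let $\mathcal G\in\mathfrak G_\Delta$ and $\mu_0=1/(4\Delta+8)$. Every signal $v$ satisfies*
$$X(v)\le C\big(\mathcal E_{\mu_0}(\sigma v)+\|Lv\|^2\big).$$

*Proof.* Let $\nu=\mathbf 1_ULv-L\sigma v$, the defect in Kato's inequality (see [12]). Computing separately for $x\in U$ and $x\notin U$ gives
$$\nu(x)=\sum_{y:\ \{x,y\}\text{ crossing}}A_{xy}|v(y)|.$$
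Thus $\nu$ is supported on the set $B$ of endpoints of crossing edges. Since the weights are at least $1$, we have $\|\nu\|^2\ge\sum_{\text{crossing}}A_{xy}(v(x)^2+v(y)^2)$. Hence
$$X(v)\le2\|\nu\|^2,\qquad\|\mathbf 1_Bv\|\le\|\nu\|.$$
We may therefore assume that $\|Lv\|<\|\nu\|/2$.

Let $B'$ be the set of vertices with a neighbor in $B$. Then $B\subseteq B'$, and $L\nu$ is supported on $B'$. Since $\sigma v\ge0$ and $A\sigma v=D\sigma v+\nu-\mathbf 1_ULv$,
$$\|\mathbf 1_{B'}\sigma v\|\le\|\mathbf 1_BA\sigma v\|\le(\Delta+2)\|\nu\|.$$
Consequently,
$$\|\nu\|^2=\langle\mathbf 1_ULv,\nu\rangle-\langle\sigma v,L\nu\rangle\le\tfrac12\|\nu\|^2+(\Delta+2)\|\nu\|\,\|L\nu\|,$$
so $\|L\nu\|\ge2\mu_0\|\nu\|$. On the other hand, $\|L\nu\|\le\mu_0\|\nu\|+2\Delta\|Q_{\mu_0}\nu\|$. It follows that
$$\|\nu\|\le C\|Q_{\mu_0}\nu\|\le C\big(\|Lv\|+\|Q_{\mu_0}L\sigma v\|\big).$$
Finally, $\|Q_{\mu_0}L\sigma v\|^2\le2\Delta\,\mathcal E_{\mu_0}(\sigma v)$. ∎

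We next construct the test signal. An eigenvector may spread its energy over many orders of magnitude of its values, so we first select one of them by Maz'ya's dyadic truncation [13].

**Lemma 3.** *Every $\mathcal G\in\mathfrak G_\Delta$ carries a nonconstant signal $f$ with $Q_{288\lambda}f=0$ such that $u=\min\{2,\max\{1,f\}\}$ satisfies*
$$\mathcal E(u)\ge\lambda\|f\|^2/576.$$

*Proof.* Choose an eigenvector $\varphi$ for $\lambda$ that is positive on at most $N/2$ vertices, and let $\psi=\sigma\varphi\ne0$. Then $\mathcal E(\psi)\le\langle L\varphi,\psi\rangle=\lambda\|\psi\|^2$.

For $k\in\mathbb Z$ put $\psi_k=\min\{\sigma(\psi-2^k),2^k\}$ and $n_k=\#\{\psi>2^k\}$. We have $\sum_k\mathcal E(\psi_k)\le\mathcal E(\psi)$ and $\|\psi\|^2\le3\sum_k4^kn_k<\infty$. Hence
$$\sum_k\big(\lambda^{-1}\mathcal E(\psi_k)+4^kn_k\big)\le4\sum_k4^kn_k=16\sum_k4^kn_{k+1}.$$
So there is a $k$ with $n:=n_{k+1}>0$ and $\lambda^{-1}\mathcal E(\psi_k)+4^kn_k\le16\cdot4^kn$.

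The signal $g=3\cdot2^{-k}\psi_k$ satisfies $\|g\|^2\le144n$ and $\mathcal E(g)\le144\lambda n$. It equals $3$ on at least $n$ vertices and $0$ on at least $N/2\ge n$ vertices. Let $f=g-Q_{288\lambda}g$. Then $\|f-g\|^2\le n/2$, so $u$ takes each of the values $1$ and $2$ on at least $n/2$ vertices. Therefore
$$\mathcal E(u)\ge\lambda\min_{a\in\mathbb R}\|u-a\|^2\ge\lambda n/4\ge\lambda\|f\|^2/576.\qquad∎$$

For the rest of this section, $f$ and $u$ are the signals of Lemma 3. We use the tent function
$$T_\delta(y)=\sigma(\delta-|y|)=\sigma(y+\delta)-2\sigma(y)+\sigma(y-\delta).\tag{2}$$

**Lemma 4.** *Let $\mu\ge\lambda$ and $\delta=\frac1{100}\sqrt{\lambda/\mu}$. At least one of the following holds:*
$$\text{(a)}\quad\int_{3/4}^{9/4}\mathcal E_\mu\big(T_\delta(f-b)\big)\,db\ge\frac{\delta\lambda\|f\|^2}{2000};$$
$$\text{(b)}\quad\int_1^2\mathcal E_{\mu_0}\big(\sigma(f-b)\big)\,db\ge(c\delta-C\lambda)\,\lambda\|f\|^2.$$

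*Proof.* Call an edge *short* if $|f(x)-f(y)|\le\delta$, and *long* otherwise. We consider two cases.

(i) Suppose that the short edges carry at least half of $\mathcal E(u)$. For $|z|\le\delta$ we have $\int T_\delta'(y)T_\delta'(y+z)\,dy=2\delta-3|z|$. Thus, when $h=|p-q|\le\delta$,
$$\int_{\mathbb R}\big(T_\delta(p-b)-T_\delta(q-b)\big)^2db=2\delta h^2-h^3\ge\delta h^2 .$$
On a short edge with $u(x)\ne u(y)$, both $p=f(x)$ and $q=f(y)$ lie in $[1-\delta,2+\delta]$. The integrand then vanishes outside $[3/4,9/4]$. Summing over these edges gives
$$\int_{3/4}^{9/4}\mathcal E\big(T_\delta(f-b)\big)\,db\ge\frac{\delta\,\mathcal E(u)}2\ge\frac{\delta\lambda\|f\|^2}{1152}.$$
We also have
$$\int_{3/4}^{9/4}\|T_\delta(f-b)\|^2db\le\tfrac23\delta^3\,\#\{f\ge\tfrac12\}\le3\delta^3\|f\|^2 .$$
Since $\mu\delta^2=10^{-4}\lambda$, the first inequality in (1) yields (a).

(ii) Otherwise, the long edges carry at least half of $\mathcal E(u)$. An edge $\{x,y\}$ is a crossing edge of $f-b$ for a set of $b\in[1,2]$ of measure $|u(x)-u(y)|$. On a long edge, $(f(x)-f(y))^2\ge\delta|u(x)-u(y)|$. Hence
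$$\int_1^2X(f-b)\,db\ge\delta\,\mathcal E(u)/2 .$$
Lemma 2 and the bound $\|L(f-b)\|\le288\lambda\|f\|$ yield (b). ∎

We can now prove the lower bound for the high-frequency energy.

**Theorem 1.** *There are $\mu_1,c>0$, depending only on $\Delta$, with the following property. Every $\mathcal G\in\mathfrak G_\Delta$ carries a nonconstant signal $f$, with all frequencies at most $288\lambda$, such that*
$$\int_0^3\mathcal E_\mu\big(\sigma(f-b)\big)\,db\ \ge\ c\,\sqrt{\frac\lambda\mu}\ \mathcal E(f)\qquad\text{whenever }\lambda\le\mu\le\mu_1 .$$

*Proof.* Apply Lemma 4, and note that $\mathcal E(f)\le288\lambda\|f\|^2$. By (2) and Minkowski's inequality, the integral in (a) is at most $16$ times the integral in the theorem. This settles case (a).

In case (b), we have $\lambda/\delta=100\sqrt{\lambda\mu}\le100\mu_1$. Choose $\mu_1\le\mu_0$ so small that $c\delta-C\lambda\ge c\delta/2$. The claim then follows from $\mathcal E_\mu\ge\mathcal E_{\mu_0}$. ∎

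**Theorem 2.** *For every $\mathcal G\in\mathfrak G_\Delta$,*
$$R_r\ge c\,\ell^{\,r-3/2}\quad(r>3/2),\qquad\qquad R_{3/2}\ge c\,\frac{\log\ell}{\log\log\ell}.$$

*Proof.* Since $R_r\ge1$, we may assume that $\lambda$ is small in terms of $\Delta$. For every $b$,
$$[\sigma(f-b)]_r^2\le R_r^2[f]_r^2\le R_r^2(288\lambda)^{r-1}\mathcal E(f).$$
Theorem 1 with $\mu=\mu_1$, together with (1), gives $R_r^2\lambda^{r-1}\ge c\lambda^{1/2}$. This is the first assertion.

Now let $R=R_{3/2}$. Apply Lemma 4 with $\mu=\sqrt\lambda$, so that $\delta=\lambda^{1/4}/100$. In case (b), the argument just given yields $R\ge c\lambda^{-1/8}$, which is more than we need. So assume (a). Define
$$S_t(y)=\sigma(y+t)-\sigma(y-t)-t,\qquad v=\min\{3,\max\{0,f\}\},$$
$$W(t)=\int_{\mathbb R}[S_t(v-b)]_{3/2}^2\,db,\qquad W^*(s)=\sup_{0<t\le s}W(t).$$
The function $S_t$ truncates its argument to $[-t,t]$. We will show that a small $R$ forces $W^*$ to decay faster than (a) permits.

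*Step 1: two bounds for $W$.* We have $T_\delta(y)=S_{\delta/2}(y+\delta/2)-S_{\delta/2}(y-\delta/2)$, and $T_\delta(f-b)=T_\delta(v-b)$ for $b\in[3/4,9/4]$. By (a) and (1),
$$W(\delta/2)\ge c\sqrt\mu\,\delta\lambda\|f\|^2\ge c\lambda^{3/2}\|f\|^2.\tag{3}$$
For $t\le1$, the signal $S_t(v-b)$ is constant unless $b\in[-1,4]$. Up to an additive constant, it always has the form $\sigma(f-p)-\sigma(f-q)$. Hence
$$W^*(1)\le20R^2[f]_{3/2}^2\le CR^2\lambda^{3/2}\|f\|^2.\tag{4}$$

*Step 2: decay of $W^*$.* For $s,k>0$, put $s'=se^{-k}$ and $\phi=\int_{s'}^sS_t\,dt/t$. The function $\phi$ is nondecreasing, and $\phi(y)=ky$ for $|y|\le s'$. Thus $kS_{s'}=S_{ks'}\circ\phi$, and
$$k^2W(s')\le4R^2\int_{\mathbb R}[\phi(v-b)]_{3/2}^2\,db.\tag{5}$$

The vector-valued function $b\mapsto L^{3/4}S_t(v-b)$ is Lipschitz and compactly supported. Its derivative has Fourier transform $-2\xi^{-1}\sin(t\xi)\,L^{3/4}e^{-i\xi v}$. By Plancherel's theorem, there is a weight $w\ge0$, independent of $t$, such that
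$$W(t)=\int\sin^2(t\xi)\,w(\xi)\,d\xi,\qquad \int[\phi(v-b)]_{3/2}^2\,db=\int\Big(\int_{s'}^s\frac{\sin t\xi}t\,dt\Big)^2w(\xi)\,d\xi .$$
Since the sine integral is bounded,
$$\Big(\int_{s'}^s\frac{\sin t\xi}t\,dt\Big)^2\le C\min\{1,s^2\xi^2\}\le\frac Cs\int_0^s\sin^2(t\xi)\,dt .$$
So the integral in (5) is at most $CW^*(s)$. Applying this also to all smaller values of $s$, we obtain
$$W^*(se^{-k})\le C_0R^2k^{-2}\,W^*(s)$$
with an absolute constant $C_0$.

*Step 3: iteration.* Take $k=\sqrt{eC_0}\,R$ and $j=\lfloor k^{-1}\log(2/\delta)\rfloor$. Then $W(\delta/2)\le W^*(e^{-jk})\le e^{-j}W^*(1)$. By (3) and (4), $e^j\le CR^2$. Therefore $\log(1/\lambda)\le CR\log(2R)$, which implies the second assertion. ∎

## 4. Optimality and the classification of stable ranges

### 4.1. Abelian Cayley graphs

Let $\Gamma$ be a finite abelian group generated by nonzero elements $s_1,\dots,s_d$, and write $\partial_sg(x)=g(x+s)-g(x)$. Its Cayley graph has Laplacian $L=\sum_i\partial_{s_i}^*\partial_{s_i}$ and belongs to $\mathfrak G_{2d}$. We control ReLU through the quadratic variation of the derivative, an idea taken from the Euclidean theory of superposition operators [14].

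An *$s$-segment* is a sequence $I=(x,x+s,\dots,x+ps)$. It *uses* its first $p$ terms, counted with multiplicity. Let
$$V_s(g)^2=\sup\ \frac1m\sum_{I\in\mathcal F}\big(\operatorname{osc}_I\partial_sg\big)^2,\qquad V(g)^2=\sum_{i=1}^dV_{s_i}(g)^2 .$$
Here $\operatorname{osc}_I$ is the maximum minus the minimum on $I$. The supremum is over all $m\ge1$ and all finite families $\mathcal F$ of $s$-segments that use each point at most $m$ times. The functional $V$ is a seminorm that vanishes on constants.

**Lemma 5.** *For every signal $g$ and $0<\mu\le4d$,*
$$V(g)^2\le4d\,[g]_1[g]_2,\qquad\mathcal E_\mu(\sigma g)\le30\,d^{3/2}\mu^{-1/2}V(g)^2 .$$

*Proof.* Fix $s=s_i$, and put $F=\partial_sg$ and $G=\partial_s\sigma g$. For real $a,b$,
$$\tfrac12(a-b)^2\le\big|a|a|-b|b|\big|\le(|a|+|b|)\,|a-b| .$$
Telescoping $F|F|$ along a segment therefore gives
$$(\operatorname{osc}_IF)^2\le2\sum_{z\text{ used by }I}\big(|F(z)|+|F(z+s)|\big)\,|\partial_sF(z)| .$$
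Hence $V_s(g)^2\le4\|\partial_sg\|\,\|\partial_s^2g\|\le4[g]_1[g]_2$, where the last step holds because the characters diagonalize all the $\partial_{s_i}$. This proves the first inequality.

For the second, we claim that for every integer $h\ge1$,
$$\|G(\cdot+hs)-G\|^2\le5h\,V_s(g)^2.\tag{6}$$
Call $x$ *mixed* if $g$ takes both a positive and a negative value on $x,x+s,\dots,x+(h+1)s$. To each $x$ we assign a segment $I_x$ with $|G(x+hs)-G(x)|\le\operatorname{osc}_{I_x}F$.

If $x$ is not mixed, take $I_x=(x,\dots,x+hs)$. On this segment either $G=F$ or $G=0$.

If $x$ is mixed, let $p\ge1$ be the least integer such that $x+p(h+1)s$ is mixed. It exists because $\Gamma$ is finite. Take $I_x=(x,\dots,x+(p+1)(h+1)s)$, which consists of $p+1$ blocks of $h+1$ steps. The signal $g$ takes both signs on the first block and on the last block, so it is not monotone along $I_x$. Thus $F$ takes both signs on $I_x$. Since $G(z)$ always lies between $0$ and $F(z)$, the required bound follows.

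It remains to count multiplicities. The segments of non-mixed points use each point at most $h$ times. Along each orbit of $x\mapsto x+(h+1)s$, the starting points of the blocks run from one mixed point to the next. So each point starts at most one non-final block and at most one final block. In total, each point is used at most $h+2(h+1)\le5h$ times, which proves (6).

Now let $\chi$ be a character with eigenvalue $\lambda_\chi=\sum_i|\chi(s_i)-1|^2>\mu$. For some $i$, the number $z=\chi(s_i)$ satisfies $|z-1|^2\ge\lambda_\chi/d$. With $n=\lceil4\sqrt{d/\mu}\rceil\le6\sqrt{d/\mu}$,
$$\frac1n\sum_{h=1}^n|z^h-1|^2\ge2-\frac4{n|z-1|}\ge1 .$$
Parseval's identity and (6) give
$$\mathcal E_\mu(\sigma g)\le\frac dn\sum_{i=1}^d\sum_{h=1}^n\|\partial_{hs_i}\partial_{s_i}\sigma g\|^2\le5dn\,V(g)^2.\qquad∎$$

**Theorem 3.** *On an abelian Cayley graph with $d$ generators,*
$$R_r\le C\begin{cases}1,&r<3/2,\\ \log\ell,&r=3/2,\\ \ell^{\,r-3/2},&r>3/2,\end{cases}$$
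*where $C$ depends only on $d$ and $r$.*

*Proof.* Let $\tau_j=4^{j-1}\lambda$, and let $J$ be the least index with $\tau_J\ge\lambda_N$. Then $2^J\le C\ell$. Given a signal $f$, put
$$f_j=(Q_{\tau_{j-1}}-Q_{\tau_j})f,\qquad a_j=\tau_j^{r/2}\|f_j\|\qquad(1\le j\le J).$$
We have $\sum_ja_j^2\le4^r[f]_r^2$, and Lemma 5 gives $V(f_j)\le C\tau_j^{3/4}\|f_j\|$.

For $0\le k<J$, the signal $g_k=f-Q_{\tau_k}f$ equals $\sum_{j\le k}f_j$ plus a constant. By the Lipschitz property of $\sigma$ and Lemma 5,
$$\|Q_{\tau_k}\sigma f\|\le\|f-g_k\|+\|Q_{\tau_k}\sigma g_k\|\le\sum_{j>k}\|f_j\|+C\tau_k^{-3/4}\sum_{j\le k}V(f_j).$$
Hence
$$\tau_k^{r/2}\|Q_{\tau_k}\sigma f\|\le\sum_{j>k}2^{-r(j-k)}a_j+C\sum_{j\le k}2^{(r-3/2)(k-j)}a_j .$$
Since $[\sigma f]_r^2\le4^r\sum_{k=0}^{J-1}\tau_k^r\|Q_{\tau_k}\sigma f\|^2$, Young's convolution inequality gives $R_r\le C\sum_{i=0}^J2^{(r-3/2)i}$. The three bounds follow. ∎

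**Remark 1:** For $r<3/2$, Theorem 3 is the discrete form of the theorem of Bourdaud and Meyer [7]. For $r>3/2$, it shows that Theorem 2 is sharp. Theorem 1 is also sharp for every $\mu$: on these graphs, Lemma 5 gives $\mathcal E_\mu(\sigma(f-b))\le C\sqrt{\lambda/\mu}\,\mathcal E(f)$ whenever $Q_{288\lambda}f=0$.

### 4.2. The effect of one additional edge

Let $x\ne y$ be vertices of $\mathcal G\in\mathfrak G_\Delta$. Let $\mathcal G'$ be obtained by adding an edge of weight $1$ between them, and put
$$e=\mathbf 1_{\{y\}}-\mathbf 1_{\{x\}},\qquad\rho_r=[e]_{-r}^2 .$$
Here $\rho_r$ is computed in $\mathcal G$, so $\rho_1$ is the effective resistance between $x$ and $y$.

**Lemma 6.** *Suppose that $\rho_1\le\kappa$ and $1\le r\le2$. Then, with constants depending only on $\Delta$ and $\kappa$,*
$$c\sqrt{\rho_r}\le R_r(\mathcal G')\le C\,R_r(\mathcal G)\,\big(1+\sqrt{\rho_r}\big).$$

*Proof.* Primes refer to $\mathcal G'$. We have $L'=L+ee^\top$ and $\langle e,g\rangle^2\le\rho_1\mathcal E(g)$, so $L\le L'\le(1+\kappa)L$. The Löwner–Heinz inequality states that $t\mapsto t^\theta$ is operator monotone for $0\le\theta\le1$ [15]. Since inversion reverses the order, we obtain
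$$[g]'_\theta\asymp[g]_\theta\qquad\text{for }|\theta|\le1\text{ and }g\text{ of mean zero}.$$
The identity $L'L^{-1}e=(1+\rho_1)e$ now gives
$$[e]'_{-r}=[(L')^{-1}e]'_{2-r}\asymp[L^{-1}e]_{2-r}=\sqrt{\rho_r}.\tag{7}$$
Moreover, $[g]'_r=[L'g]'_{r-2}\asymp[Lg+\langle e,g\rangle e]_{r-2}$ and $[e]_{r-2}^2\le\|e\|^2+\rho_1\le2+\kappa$. Thus, for every $g$,
$$[g]'_r+|\langle e,g\rangle|\asymp[g]_r+|\langle e,g\rangle|.\tag{8}$$

By (7), $|\langle e,\sigma f\rangle|\le|\langle e,f\rangle|\le C\sqrt{\rho_r}\,[f]'_r$. Applying (8) to $\sigma f$ and then to $f$ proves the upper bound.

For the lower bound, let $f$ be $(L')^{-r}e$ plus the constant that makes $f(x)=0$. Then $f(y)=[e]'_{-r}[f]'_r$. On the other hand,
$$f(y)\le\sum_zA'_{xz}\,\sigma f(z)=-(L'\sigma f)(x)\le\|L'\sigma f\|\le C[\sigma f]'_r .$$
Together with (7), this proves the lemma. ∎

We apply Lemma 6 to a thin torus. Let $n$ be even and $\max\{3,\log n\}\le m\le n$. Let $\mathcal T_{n,m}$ be the grid $\mathbb Z_n^2\times\mathbb Z_m$ with one additional edge from $(0,0,0)$ to $(n/2,0,0)$. It is a simple unweighted graph of maximum degree $7$.

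**Lemma 7.** *For $1<r<3/2$,*
$$R_r(\mathcal T_{n,m})^2\asymp1+\frac{n^{2r-2}}m .$$
*The lower bound also holds for $3/2\le r\le2$.*

*Proof.* Index the characters of the grid by $\xi=(k_1/n,k_2/n,k_3/m)\in(-\frac12,\frac12]^3$. The corresponding eigenvalue is comparable to $|\xi|^2$, so
$$\rho_r\asymp\frac1{n^2m}\sum_{k_1\text{ odd}}|\xi|^{-2r}.$$
The terms with $k_3=0$ contribute at most $C(\log n)/m$ when $r=1$, and an amount comparable to $n^{2r-2}/m$ when $r>1$.

For $k_3\ne0$, consider the box centered at $\xi$ with sides $1/n,1/n,1/m$. These boxes do not overlap, and every point $\eta$ of such a box satisfies $|\eta|\le2|\xi|$. So these terms contribute at most $C\int_{[-1,1]^3}|\eta|^{-2r}d\eta$, which is finite for $r<3/2$.

In particular, $\rho_1\le C$. The claim follows from Lemma 6, Theorem 3 and $R_r\ge1$. ∎

### 4.3. The classification

**Theorem 4.** *Consider a family of graphs in $\mathfrak G_\Delta$.*

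*(i) If it is an expander family, its stable range is $(0,\infty)$.*

*(ii) Otherwise, its stable range is an interval $\mathcal I$ with $(0,1]\subseteq\mathcal I\subseteq(0,3/2)$.*

*Conversely, every interval as in (ii) is the stable range of a family of simple unweighted graphs of maximum degree at most $7$.*

*Proof.* Part (i) follows from Lemma 1(ii). Part (ii) follows from Lemma 1 and the lower bound for $R_{3/2}$ in Theorem 2.

For the converse, cycles have stable range $(0,3/2)$ by Theorems 2 and 3. The remaining intervals come from the graphs $\mathcal T_{n,m}$, with $n$ running over large even integers. By Lemma 7, for $1<\beta<3/2$ we obtain the following ranges.

| Thickness $m$ | Stable range |
|---|---|
| $\lceil\log n\rceil$ | $(0,1]$ |
| $\lceil n^{2\beta-2}/\log n\rceil$ | $(0,\beta)$ |
| $\lceil n^{2\beta-2}\rceil$ | $(0,\beta]$ |

This covers all intervals in (ii). ∎

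**Remark 2:** The degree bound cannot be dropped. Join two copies of the complete graph on $n\ge3$ vertices by a matching of $k$ edges, where $1\le k\le n/2$. All eigenvalues from $\lambda_3$ on lie in $[n,n+2]$. Let $\eta\asymp1/n$ be the smaller root of $k\eta^2-(n+2)\eta+2=0$. Let $\varphi$ equal $\pm1$ on unmatched vertices and $\pm(1-\eta)$ on matched vertices, with the sign given by the copy. Then $\varphi$ is an eigenvector for $\lambda=k\eta$.

Direct computation gives $\|Q_\lambda\sigma\varphi\|^2\asymp k/n^2$ and $\|L\sigma(a+b\varphi)\|^2\le Cb^2k$. Writing $f=a+b\varphi+Q_\lambda f$, we get $\|Q_\lambda\sigma f\|\le\|Q_\lambda f\|+C|b|\sqrt k/n$. For $r\ge1$, the eigenvalue $\lambda$ contributes at most $\lambda^{r-1}\mathcal E(f)\le[f]_r^2$ to $[\sigma f]_r^2$. Hence, with constants depending only on $r$,
$$R_r^2\asymp1+n^{2r-3}k^{1-r}.$$
The choices $k=\lceil n^\theta\rceil$ with $0\le\theta<1$ give every critical exponent in $[3/2,2)$.

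## 5. Over-smoothing and the smoothness of GCN layers

We now consider the two symmetric filters discussed in [6]. Both have the form
$$H=I-\alpha\tilde L,\qquad\tilde L=M^{-1/2}LM^{-1/2}.$$
The filter $H_{gcn}$ has $M=D+I$ and $\alpha=1$. The filter $H_{sym}$ has $M=D$ and a fixed $\alpha\in(0,1)$. In this section, constants may also depend on $\alpha$.

Let $|\mu_{high}|$ be the largest modulus of an eigenvalue of $H$ other than $1$, and put $\gamma=1-|\mu_{high}|$. By [6, Theorem 3], if the weight matrices have Frobenius norm at most $1$, the high-frequency energy after $K$ layers is at most $(1-\gamma)^{2K}$ times the squared norm of the input. We compare this rate with the amplification by one layer,
$$\Lambda=\sup_{\tilde Lf\ne0,\ t>0}\frac{\omega_2(\sigma(Hf),t)}{\omega_2(f,t)},$$
where the modulus is taken with respect to $\tilde L$.

**Theorem 5.** *For every $\mathcal G\in\mathfrak G_\Delta$ and either filter, $1+\Lambda\asymp R_2(\mathcal G)$, and*
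$$c\,\gamma^{-1/4}\le1+\Lambda\le C\,\gamma^{-1/2}.$$
*Neither exponent can be improved when $\Delta\ge7$. In particular, $\Lambda$ is bounded on a family in $\mathfrak G_\Delta$ if and only if $\sup|\mu_{high}|<1$ on that family.*

*Proof.* Since $I\le M\le(\Delta+1)I$, the min-max principle gives $\tilde\lambda_2\asymp\lambda$. Since $L\le2D$, we have $\|\tilde L\|\le2$ and $\alpha\tilde\lambda_N\le2-c$. Thus
$$\gamma=\min\{\alpha\tilde\lambda_2,\ 2-\alpha\tilde\lambda_N\}\asymp\lambda .$$
ReLU commutes with positive diagonal matrices, so
$$\tilde R:=\sup_{\tilde Lf\ne0}\frac{\|\tilde L\sigma f\|}{\|\tilde Lf\|}=\sup_{Lg\ne0}\frac{\|M^{-1/2}L\sigma g\|}{\|M^{-1/2}Lg\|}\asymp R_2 .$$

The proof of Lemma 1(iii) applies to $\tilde L$. Since $H$ is a contraction that commutes with $\tilde L$, it gives $\Lambda\le C\tilde R$. Conversely,
$$\|\tilde L(\sigma(Hf)-\sigma f)\|\le2\|Hf-f\|\le2\|\tilde Lf\|,$$
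so letting $t\to0$ gives $\Lambda\ge\tilde R-2$. Hence $1+\Lambda\asymp R_2$. The two bounds now follow from Theorem 2 and Lemma 1(ii).

Cycles attain the lower bound by Theorem 3. For $\mathcal T_{n,\lceil\log n\rceil}$ we have $\lambda\ge cn^{-2}$, because adding an edge does not decrease the gap. Lemma 7 gives $R_2\ge cn/\sqrt{\log n}$ on these graphs, so the exponent $1/2$ cannot be lowered. ∎

## 6. Conclusion and Discussion

We have determined which orders of smoothness can survive a ReLU on graphs of bounded degree. The Euclidean exponent $3/2$ is the largest finite critical exponent, and only expanders exceed it. Below $3/2$ there is no such rigidity: one additional edge in a torus can move the critical exponent to any value in $[1,3/2)$.

For GCNs, this means that the layer-by-layer contraction arguments of orders $0$ and $1$ have no uniform analogue of order $2$ on families where over-smoothing is slow. These are worst-case statements over signals, and they do not describe the features of a particular trained network.

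Two questions remain open.

1. **The endpoint rate.** At $r=3/2$, our bounds for the smallest possible value of $R_r$ differ by a factor $\log\log\ell$. This does not affect the classification. We expect that $\log\ell$ is the true order.
2. **Homogeneous graphs.** Our examples with intermediate exponents rely on one exceptional edge. We do not know whether a vertex-transitive family of bounded degree can have a critical exponent below $3/2$.

## References

[1] K. Oono, T. Suzuki, Graph neural networks exponentially lose expressive power for node classification, ICLR, 2020.

[2] S.-H. Wang, J. Baker, C. Hauck, B. Wang, Learning to control the smoothness of graph convolutional network features, arXiv:2410.14604.

[3] C. Cai, Y. Wang, A note on over-smoothing for graph neural networks, arXiv:2006.13318.

[4] F. Gama, J. Bruna, A. Ribeiro, Stability of graph neural networks to relative perturbations, arXiv:1910.09655.

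[5] C. Huang, Q. Zhang, J. Huang, L. Yang, Approximation theorems on graphs, J. Approx. Theory 270 (2021), 105620.

[6] G. Yang, J. Li, M. Li, H. Feng, D.-X. Zhou, Bridging smoothness and approximation: theoretical insights into over-smoothing in graph neural networks, arXiv:2407.01281.

[7] G. Bourdaud, Y. Meyer, Fonctions qui opèrent sur les espaces de Sobolev, J. Funct. Anal. 97 (1991), 351–360.

[8] P. Oswald, On the boundedness of the mapping $f\to|f|$ in Besov spaces, Comment. Math. Univ. Carolin. 33 (1992), 57–66.

[9] R. Musina, A. I. Nazarov, A note on truncations in fractional Sobolev spaces, arXiv:1701.04425.

[10] D. Li, On fractional smoothness of modulus of functions, arXiv:2106.06798.

[11] L. Tartar, Interpolation non linéaire et régularité, J. Funct. Anal. 9 (1972), 469–489.

[12] L. Ma, X. Wang, Kato's inequality and Liouville theorems on locally finite graphs, arXiv:1104.2697.

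[13] V. Maz'ya, *Sobolev Spaces*, 2nd ed., Springer, 2011.

[14] G. Bourdaud, M. Lanza de Cristoforis, W. Sickel, Superposition operators and functions of bounded $p$-variation, Rev. Mat. Iberoam. 22 (2006), 455–487.

[15] R. Bhatia, *Matrix Analysis*, Springer, 1997.
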